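# Adversarial Average-Reward MDPs without Uniform Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning from one trajectory of a Markov decision process (MDP) is difficult when the rewards change adversarially, because a policy that mixes slowly cannot be evaluated through its stationary distribution. Efficient algorithms for stochastic dynamics have therefore assumed that every policy mixes. We assume only that the reward-free Bellman optimality operator halves the span in $\tau$ steps. This holds whenever a single policy induces an irreducible aperiodic chain, and that policy need not be known. With $S$ states, $A$ actions, $T$ steps and an unknown transition kernel, we give a polynomial-time algorithm whose full-information regret against all stationary policies is $\tilde O(S\sqrt{\tau AT})$. Up to logarithms, the dependence on $T$, $\tau$ and $A$ is optimal. Under bandit feedback we obtain the optimal rate $T^{2/3}$, again in polynomial time. When the condition fails for every $\tau$, linear regret is unavoidable against comparators that choose their initial state. The analysis rests on two facts. The state distributions of a Markov chain have a small Fourier $\ell_1$ norm, and restarts triggered by losses make model error a second-order effect.

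## 1 Introduction

Average-reward reinforcement learning has neither discounting nor resets, so the influence of a past decision fades only if the dynamics make it fade. The usual remedy is uniform mixing, which asks every policy to forget its initial state quickly. This excludes most navigation and control tasks: it fails as soon as the agent can stay put in two different places.

Roger et al. (2026) propose a weaker hypothesis, the availability of one reward-agnostic policy that mixes. For a fixed reward, they turn it into guarantees for regularized $Q$-learning and planning. With a fixed reward one can in fact dispense with mixing altogether (Jaksch et al., 2010; Zurek and Chen, 2026).

Uniform mixing has been much harder to remove from the *online MDP* problem of Even-Dar et al. (2009), where the reward changes arbitrarily at every step. Without it, the existing algorithms for stochastic dynamics need the true kernel. They also either take exponential time or call an oracle for an NP-hard problem (Chandrasekaran and Tewari, 2023; Dai et al., 2022). We ask:

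> *Is one mixing policy enough to learn efficiently, at the optimal rate, when the rewards are adversarial and the dynamics are unknown? What is the weakest mixing condition that suffices?*

Our contributions are as follows.

- **A sharp mixing condition.** We assume multi-step span contraction of the reward-free Bellman operator. This holds exactly for weakly communicating MDPs whose closed class is aperiodic. Every other MDP forces linear regret against a comparator that chooses its initial state (Proposition 1).
- **Efficient algorithms with optimal rates in $T$.** Without knowing the kernel, we obtain regret $\tilde O(S\sqrt{\tau AT})$ with full information (Theorem 1) and $\tilde O(S^{8/3}A\tau T^{2/3})$ with bandit feedback (Theorem 2). To our knowledge, no polynomial-time algorithm with sublinear regret was available for this class, even with a known kernel.
- **Lower bounds.** Full-information regret is $\Omega(\sqrt{\tau SAT})$, and $\tau$ cannot be replaced by the diameter (Theorem 3).

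## 2 Background on Online Average-Reward MDPs

### 2.1 Online MDPs

The state and action spaces $\mathcal S$ and $\mathcal A$ have sizes $S$ and $A$, and the kernel $p(\cdot|s,a)$ is unknown. An adversary fixes rewards $r_0,\dots,r_{T-1}:\mathcal S\times\mathcal A\to[0,1]$ in advance. At step $t$ the learner sees $s_t$, plays $a_t$, and moves to $s_{t+1}\sim p(\cdot|s_t,a_t)$. It then observes the function $r_t$ (*full information*) or only the number $r_t(s_t,a_t)$ (*bandit feedback*). Its regret is

$$\mathrm{Reg}_T:=\max_{\pi,z}\ \mathbb E_\pi\Big[\sum_{t<T}r_t(s_t,a_t)\ \Big|\ s_0=z\Big]-\mathbb E\Big[\sum_{t<T}r_t(s_t,a_t)\Big].$$

The maximum is over stationary randomized policies and initial states. The comparator is scored along its actual trajectory, which may be periodic or arbitrarily slow to mix.

Let $\|f\|_{\rm sp}:=\max f-\min f$ and $\iota:=\log(2S^2AT^2)$, with $T\ge2$. The notation $\tilde O$ hides powers of $\iota$.

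### 2.2 Confidence Sets and Flows

We keep confidence sets $\mathcal P(s,a)$, initially $\Delta(\mathcal S)$, and stored counts $n(s,a)$, initially zero. A *refresh* sets $n$ to the current visit counts and computes the empirical kernel $\hat p$. For each visited pair, it then intersects $\mathcal P(s,a)$ with

$$\Big\{q:\ \big|\sqrt{q(s')}-\sqrt{\hat p(s'|s,a)}\big|\le\sqrt{\iota/n(s,a)}\ \text{ for all }s'\Big\}.$$

The sets are *valid* if they contain $p$. A *doubling* is a step that raises the visit count of a pair to $\max\{1,2n(s,a)\}$. Our algorithms work in blocks of steps, and they refresh at the end of each block that contains a doubling.

Fix a length $L$. Consider a process that starts at $z$, follows a Markov policy, and draws its successor at step $h$ from some $q_h(\cdot|s,a)\in\mathcal P(s,a)$. Its *flow from $z$* is the array

$$y(h,s,a,s'):=\mathbb P(s_h=s,\ a_h=a,\ s_{h+1}=s'),\qquad 0\le h<L.$$

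We write $\mathrm{end}(y)$ for the law of $s_L$. The flows from $z$ form a polytope, described by conservation of mass and by the interval constraints on $q_h$ multiplied by $\sum_{s'}y(h,s,a,s')$.

To *execute* a flow is to play its policy in the real MDP, acting uniformly wherever the flow has no mass. The *nominal dynamics* of the execution use the kernels $q_h$ in place of $p$.

## 3 MDPs with Controlled Mixing

Proofs for this section are in Appendices A and B.

### 3.1 The Mixing Assumption

Let $(\mathcal Tf)(s):=\max_a\sum_{s'}p(s'|s,a)f(s')$ be the Bellman optimality operator with zero reward.

**Assumption 1 (Controlled mixing).** There is an integer $\tau\ge1$ such that $\|\mathcal T^\tau f\|_{\rm sp}\le\frac12\|f\|_{\rm sp}$ for every $f\in\mathbb R^{\mathcal S}$.

The assumption says that what the learner *can* achieve in $\tau$ steps depends little on where it starts. Individual policies may fail to mix. Our algorithms take $\tau$ as input.

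The *union graph* has an edge $s\to s'$ whenever $p(s'|s,a)>0$ for some $a$.

**Proposition 1 (Dichotomy).** Assumption 1 holds for some $\tau$ if and only if the union graph has a closed, aperiodic, strongly connected component that no stationary policy avoids forever from any initial state. Otherwise, there are an initial state and a reward sequence for which every learner has $\mathrm{Reg}_T=T$.

### 3.2 Properties of Plans

Set $\epsilon:=T^{-2}$ and $L:=\tau\lceil2\log_2T\rceil$. We may assume $L\le T$, since our regret bounds are trivial otherwise. Divide time into $K:=\lfloor T/L\rfloor$ *episodes* of length $L$.

**Definition 1 (Bridges and plans).** A *bridge from $s$ to a flow $y$* is a flow $b$ from $s$ with $\|\mathrm{end}(b)-\mathrm{end}(y)\|_{\rm TV}\le\epsilon$. A *plan* consists of laws $\nu_0,\dots,\nu_K\in\Delta(\mathcal S)$ and a flow $y_{k,z}$ from each $z$ in the support of $\nu_k$. Each of these flows must have a bridge from every state, and

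$$\nu_{k+1}=\sum_z\nu_k(z)\,\mathrm{end}(y_{k,z})\qquad(k<K).$$

We identify a plan with the sequence of probability vectors $X_k(z,h,s,a,s'):=\nu_k(z)\,y_{k,z}(h,s,a,s')/L$. Take as auxiliary variables the bridges multiplied by $\nu_k(z)$. All constraints are then linear, so the plans form a polytope with a description of polynomial size. Losses in episode $k$ are

$$\ell_k(y):=\frac1L\sum_{h,s,a,s'}y(h,s,a,s')\big(1-r_{kL+h}(s,a)\big),\qquad \ell_k(X):=\sum_z\nu_k(z)\,\ell_k(y_{k,z}).$$

Both lie in $[0,1]$, and $\ell_k(X)$ is linear in $X$.

**Definition 2 (Fourier norm).** Let $J:=\lceil\log_2(K+1)\rceil$ and $N:=2^{J+1}$. A *wave* is one of the sequences $k\mapsto\pm\cos(2\pi\omega k/N)$ or $k\mapsto\pm\sin(2\pi\omega k/N)$, with $\omega\in\{0,\dots,N-1\}$. For a sequence $x$, let $\|x\|_W$ be the least total weight of a nonnegative combination of waves that equals $x$ on $\{0,\dots,K\}$.

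**Lemma 1 (Properties of plans).** Let Assumption 1 hold. Fix a stationary policy $\pi$ and an initial law. Let $\nu^\pi_k$ be the law of $s_{kL}$ under $\pi$, and let $y^\pi_z$ be the flow of $\pi$ from $z$ under $p$.

(i) *Feasibility.* With probability at least $1-1/T$, the confidence sets are always valid. While they are valid, $X^\pi:=(\nu_k^\pi,y_z^\pi)$ is a plan.

(ii) *Fourier bound.* The sequences $k\mapsto\nu^\pi_k(z)$ satisfy

$$\sum_z\|\nu^\pi_\cdot(z)\|_W\le S(J+2),\qquad \|\nu^\pi_\cdot(z)\|_W\le\sqrt S\,(J+2)\sup_{k\ge0}\nu^\pi_k(z).$$

(iii) *Change of model.* Consider a stretch of steps within a block, started with valid sets and before any doubling in that block. Let $\mathbb E$ refer to the real dynamics. Let $\tilde{\mathbb E}$ refer to the same decision rules, with successors drawn from history-dependent elements of $\mathcal P(s,a)$. Let $\mathcal D$ be the event that the stretch contains a doubling, and set

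$$\mathcal E:=\mathbf 1_{\mathcal D}+\sum_t\frac{16S\iota}{\max\{1,n(s_t,a_t)\}},$$

where the sum runs over the stretch up to and including its first doubling. For any functions $0<F\le M$ and $0\le f\le1$ of the stretch and the learner's coins,

$$\exp\big(\tilde{\mathbb E}\log F\big)\le\mathbb E[F\mathbf 1_{\mathcal D^c}]+M\,\mathbb E[\mathcal E],\tag{1}$$

$$|\tilde{\mathbb E}f-\mathbb Ef|\le4\sqrt{\mathbb E[\mathcal E]}.\tag{2}$$

On every run, the values of $\mathcal E$ for the whole blocks sum to at most $\Gamma:=34S^2A\iota^2$.

The plans $X^\pi$ form a nonconvex family. Part (ii) places all of them in an $\ell_1$ ball of radius $\tilde O(S)$, whatever their periods and mixing times. Part (iii) gives two ways to pay for model error. The usual bound (2) involves a square root and leads to the rate $T^{2/3}$. The bound (1) has no square root, and the restart rule below is designed so that it applies.

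## 4 Algorithms and Finite-Time Analysis

Proofs for this section are in Appendix C. An *atom* is a sequence $(X_k)_{k\le K}$ that equals a wave in one coordinate $(z,h,s,a,s')$ and vanishes in the others. There are $d=O(S^3AT)$ atoms $\phi_1,\dots,\phi_d$.

### 4.1 Full Information

Let $R:=S(J+2)$ and $\eta:=\min\{1,\sqrt{(R^2\log d+\Gamma)/K}\}$. For a probability vector $w$ on the atoms, put $X(w):=R\sum_iw_i\phi_i$. Let $\mathcal W_k$ be the set of $w$ for which $X(w)$ is a plan under the confidence sets of episode $k$. That episode uses the plan $X^k:=X(w^k)$, where

$$w^k:=\arg\min_{w\in\mathcal W_k}\ \frac{\eta}{R^2}\sum_{j<k}\ell_j(X(w))+\mathrm{KL}(w\,\|\,\mathrm{unif}).\tag{3}$$

If $\mathcal W_k$ is empty, the learner plays arbitrarily from then on.

Below, $\nu_k$ and $y_{k,z}$ denote the $k$-th components of $X^k$, and $\nu'_{k+1}:=\sum_z\nu_k(z)\,\mathrm{end}(y_{k,z})$. Take a maximal coupling of $s\sim\nu'_{k+1}$ and $z'\sim\nu_{k+1}$, and let $\Lambda_{k+1}(\cdot|s)$ be the conditional law of $z'$ given $s$. If $\nu'_{k+1}(s)=0$, set $\Lambda_{k+1}(\cdot|s):=\nu_{k+1}$.

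**Algorithm 1.** The blocks are the episodes. Draw a *target* $z_0\sim\nu_0$. In episode $k$:

1. If $s_{kL}=z_k$, execute $y_{k,z_k}$, and let $\lambda_k$ be the realized average of $1-r_t(s_t,a_t)$ over the episode. Otherwise, execute a bridge from $s_{kL}$ to $y_{k,z_k}$, and let $\lambda_k:=\ell_k(y_{k,z_k})$.
2. If the episode contained a doubling, refresh, compute $X^{k+1}$, draw $z_{k+1}\sim\nu_{k+1}$, and set $c_k:=1+\lambda_k$.
3. Otherwise, compute $X^{k+1}$, draw $z'\sim\Lambda_{k+1}(\cdot|s_{(k+1)L})$, and set
$$c_k:=1+\lambda_k+\mathbf 1\{z'\ne s_{(k+1)L}\}.$$
With probability $e^{-\eta c_k}$, put $z_{k+1}:=z'$. With the remaining probability, *restart* by drawing $z_{k+1}\sim\nu_{k+1}$.

Because $p$ is unknown, the learner's law drifts away from the plan between restarts. Restarting more often after high losses removes mass from poorly performing trajectories. The next lemma shows that this gain offsets the first-order cost of the drift.

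**Lemma 2 (Tracking).** Let $K'$ be the number of episodes begun with valid sets, and let $\mathrm{loss}_k$ be the learner's average loss in episode $k$. Then

$$\mathbb E\sum_{k<K'}\big(\mathrm{loss}_k-\ell_k(X^k)\big)\le9\eta K+\frac{9\Gamma+43}{\eta}.$$

**Theorem 1 (Full information).** Under Assumption 1, Algorithm 1 runs in time polynomial in $S$, $A$ and $T$. For a universal constant $C$ and every reward sequence,

$$\mathrm{Reg}_T\le C\iota^2S\sqrt{\tau AT}.$$

If $p$ is known, taking $\mathcal P(s,a)=\{p(\cdot|s,a)\}$, $\Gamma=0$ and no refreshes gives $\mathrm{Reg}_T\le C\iota^2S\sqrt{\tau T}$.

Assumption 1 remains true when $\tau$ is increased. The input $\tau=\lceil\log T\rceil$ therefore gives $\tilde O(\sqrt T)$ regret, for all large $T$, on every kernel in the first case of Proposition 1.

### 4.2 Bandit Feedback

Let $\rho(z,s)$ be the largest value of $\mathrm{end}(y)(s)$ over flows $y$ from $z$, and let $\bar\rho(s):=\min_z\rho(z,s)$. The *cap* $\kappa(s)$ is the least power of two that is at least $\bar\rho(s)+\epsilon$. Call $s$ *negligible* if $\bar\rho(s)<\epsilon$.

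The occupancy of a plan at step $t=kL+h$ is $x_t(s,a):=L\sum_{z,s'}X_k(z,h,s,a,s')$. A plan is *capped* if $\sum_ax_t(s,a)\le\kappa(s)$ for all $t$ and $s$.

**Algorithm 2.** Play arbitrarily for $L$ steps, and count time and visits from then on. The blocks are *batches* of $B+1$ episodes, of which the last $B$ are *scored*. In each batch:

1. Choose a capped plan as in (3), with the following changes. Multiply each atom by the cap of its state coordinate $s$. Use the radius $R':=S^{5/2}(J+2)$, a step size $\alpha$ in place of $\eta/R^2$, and the losses $\hat\ell$ from step 4. Discard the past losses whenever a cap changes.
2. Draw a scored step $t^*$ and a pair $(s^*,a^*)$ uniformly. At step $t^*-L$, from the current state $z^*$, execute a flow attaining $\rho(z^*,s^*)$. Then play $a^*$. This *probe* meets two episodes; play arbitrarily in their other steps.
3. The remaining episodes form at most two runs. In the first episode $k$ of a run, draw $z\sim\nu_k$ and execute a bridge to $y_{k,z}$. In each later episode $k$, execute $y_{k,s_{kL}}$, or any flow if $\nu_k(s_{kL})=0$.
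4. Set $\hat\ell:=0$ if $s^*$ is negligible. Otherwise, set
$$\hat\ell(X):=SAB\,x_{t^*}(s^*,a^*)\,\big(1-r_{t^*}(s^*,a^*)\big)\frac{\mathbf 1\{s_{t^*}=s^*\}}{\rho(z^*,s^*)}.$$

**Theorem 2 (Bandit feedback).** Under Assumption 1, with $B$ and $\alpha$ chosen as in Appendix C.4, Algorithm 2 runs in time polynomial in $S$, $A$ and $T$, and

$$\mathrm{Reg}_T=\tilde O\big(S^{8/3}A\,\tau\,T^{2/3}\big).$$

### 4.3 Lower Bounds

**Theorem 3.** The following hold with full information.

(i) Let $S\ge10$, $A\ge11$, $\tau\ge40\log_{A-1}S+2$ and $T\ge\tau SA$. Every learner has regret at least $c\sqrt{\tau SAT}$ on some instance satisfying Assumption 1, where $c>0$ is universal.

(ii) For every $T$ divisible by $10$, there is a two-state MDP of diameter $1$ on which every learner has regret at least $T/100$ for some reward sequence. This holds even if $p$ is known and the comparator starts at the learner's initial state.

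A bandit with switching costs is an MDP whose state is the previous action, and it satisfies Assumption 1 with $\tau=1$. The $\tilde\Omega(T^{2/3})$ lower bound of Dekel et al. (2014) thus shows that the exponent of $T$ in Theorem 2 is optimal.

## 5 Instances

Table 1 relates Assumption 1 to conditions in the literature. The entries are proved in Appendix A.

**Table 1.** Values of $\tau$ for which Assumption 1 holds.

| Condition | $\tau$ |
|---|---|
| Every stationary policy contracts total variation by $e^{-1/t_{\rm mix}}$ per step | $\lceil t_{\rm mix}\rceil$ |
| Some policy $\mu$ has $P_\mu^m(\cdot\mid s)\ge\beta_m\nu$ for all $s$, with $\nu$ of full support (Roger et al., 2026) | $m\lceil1/(\beta_m\nu_{\min})\rceil$ |
| Diameter at most $D\in\mathbb N$; every state has an action that stays put | $2D$ |
| Diameter at most $D\in\mathbb N$; one state has an action that stays put | $4D(8D+4)$ |
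| Deterministic, strongly connected and aperiodic | $(S-1)^2+1$ |

The second row answers the first question of the introduction. One mixing policy is enough, and the learner is never told which policy it is.

## 6 Related Work

**Table 2.** Regret in online MDPs without resets, as a function of $T$ and up to logarithms.

| Paper | Assumptions | Kernel | Feedback | Computation | Regret |
|---|---|---|---|---|---|
| Even-Dar et al. (2009); Dick et al. (2014) | uniform mixing | known | full | polynomial | $T^{1/2}$ |
| Neu et al. (2014) | uniform mixing; stationary mass bounded below | known | bandit | polynomial | $T^{1/2}$ |
| Dekel and Hazan (2013) | deterministic; strongly connected | known | bandit | polynomial | $T^{2/3}$ |
| Chandrasekaran and Tewari (2023) | communicating; a sure self-loop | known | full | exponential, or oracle with a full-support start | $T^{1/2}$ |
| Dai et al. (2022) | communicating; a sure self-loop | known | bandit | oracle / exponential | $T^{5/6}$ / $T^{2/3}$ |
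| **Theorem 1** | Assumption 1 | unknown | full | polynomial | $T^{1/2}$ |
| **Theorem 2** | Assumption 1 | unknown | bandit | polynomial | $T^{2/3}$ |

**Online MDPs without uniform mixing.** The closest work is that of Chandrasekaran and Tewari (2023) and Dai et al. (2022). They treat deterministic policies as experts and use the known kernel to catch up with a new policy after each switch. Our bridges play the role of their catch-up routine.

Their oracle returns the best deterministic stationary policy in hindsight, which is NP-hard to find. To see this, take a digraph on $m$ vertices, with edges as actions. Let one vertex pay $1$ at multiples of $m$ and $0$ at other times, and let the other vertices pay $1/2$. Only a Hamiltonian cycle has long-run reward above $1/2$. We avoid this problem by competing with a larger, convex class.

**Where the ingredients come from.** Doubling the counts is from Jaksch et al. (2010), and flows over confidence sets are from Rosenberg and Mansour (2019). Discarding a choice with a probability that grows with its loss is the shrinking dartboard of Geulen et al. (2010). We apply it to trajectories, in order to cancel model error. Lemma 1(ii) is in the spirit of the filtering of linear recurrences (Juditsky and Nemirovski, 2010) and of spectral filtering (Hazan et al., 2017). Bounds like (2) follow from chain rules for the Hellinger distance (Foster et al., 2021).

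**Episodic problems.** Resets prevent model error from accumulating and remove periodicity. In that setting, $\sqrt T$ regret with an unknown kernel is known (Rosenberg and Mansour, 2019; Jin et al., 2020). Those bounds also exceed the lower bound by a factor $\sqrt S$, which Li and Tsuchiya (2026) recently removed.

## 7 Discussion and Limitations

Theorems 1 and 3 differ by $\sqrt S$ and logarithmic factors, and we do not know the optimal dependence on $S$. Theorem 2 is tight only in $T$. Our guarantees hold in expectation against an oblivious adversary, and the non-asymptotic bounds need an upper bound on $\tau$. The convex programs grow with $T$, so the algorithms are polynomial-time but not yet practical. Finally, the necessity in Proposition 1 uses the comparator's choice of initial state. Against a comparator that shares the learner's initial state, some further MDPs are learnable, such as deterministic periodic ones.

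## A Discussion on Assumption 1

Recall that $\mathcal T^mf(s)$ is the largest expected value of $f(s_m)$ attainable from $s$.

**Proof of Proposition 1.** Suppose that a component $\mathcal C$ has the stated properties. Let $U_0:=\mathcal S\setminus\mathcal C$. Let $U_{j+1}$ consist of the states of $U_j$ that have an action whose successors all lie in $U_j$. A nonempty limit would give a stationary policy that avoids $\mathcal C$, so $U_S=\emptyset$.

Let $p_{\min}$ be the smallest positive transition probability. By induction on $j$, every policy started outside $U_j$ enters $\mathcal C$ within $j$ steps with probability at least $p_{\min}^j$. Since $\mathcal C$ is closed and aperiodic, there are $m\ge S$ and $\theta>0$ such that the uniform policy, from any state, occupies each state of $\mathcal C$ at time $m$ with probability at least $\theta$.

Let $0\le f\le1$. If $f\le1/2$ on $\mathcal C$, then $\mathcal T^mf\le1-p_{\min}^S/2$. Otherwise $\mathcal T^mf\ge\theta/2$. So $\mathcal T^m$ shrinks the span by a fixed factor, and iterating gives Assumption 1.

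Now suppose that no such component exists, and take any closed component $\mathcal C$. If it is periodic, start the learner and the comparator in different cyclic classes of $\mathcal C$. Otherwise, some stationary policy avoids $\mathcal C$ from some state; use it as the comparator and start the learner in $\mathcal C$.

In both cases, let $r_t$ be the indicator of the states that the learner cannot occupy at time $t$. The learner earns $0$ and the comparator earns $T$. Moreover $\|\mathcal T^tr_t\|_{\rm sp}=1$ for every $t$, so Assumption 1 fails. ∎

**Proof of Table 1.** For the first row, write $\mathcal Tf=P_\pi f$ with $\pi$ greedy. This gives $\|\mathcal Tf\|_{\rm sp}\le e^{-1/t_{\rm mix}}\|f\|_{\rm sp}$.

For the other rows, suppose that every state can be occupied at time exactly $m$, from every state, with probability at least $\theta$. Aiming at a maximizer of $f$ gives $\mathcal T^mf\ge\min f+\theta\|f\|_{\rm sp}$, so $\|\mathcal T^mf\|_{\rm sp}\le(1-\theta)\|f\|_{\rm sp}$. It remains to identify $m$ and $\theta$.

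- In the second row, $\theta=\beta_m\nu_{\min}$.
- In the third row, travel to the target and stay there. Markov's inequality gives $m=2D$ and $\theta=1/2$.
- In the fourth row, the target can be hit from the looping state at some fixed time $j\le2D$ with probability at least $1/(4D+2)$. Reach the looping state within $2D$ steps, which has probability at least $1/2$, and leave it at time $4D-j$. This gives $m=4D$ and $\theta=1/(8D+4)$.
- In the last row, a primitive digraph has walks of length $m=(S-1)^2+1$ between all pairs of vertices (Wielandt, 1950), so $\theta=1$. ∎

## B Proofs for Section 3

**Proof of Lemma 1(i).** Represent the successors of each pair by an i.i.d. sequence. The binary relative entropy satisfies $\mathrm{kl}(x\|x')\ge(\sqrt x-\sqrt{x'})^2$. By Chernoff's bound, the constraint for a given $(s,a,s')$ and sample size excludes $p$ with probability at most $2e^{-\iota}$. A union bound over $S^2AT$ cases gives the first claim.

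Fix states $s$ and $z$, and let $b$ range over the flows from $s$ under $p$. By the minimax theorem,

$$\min_b\|\mathrm{end}(y_z^\pi)-\mathrm{end}(b)\|_{\rm TV}=\max_{0\le f\le1}\big\{\langle\mathrm{end}(y_z^\pi),f\rangle-\mathcal T^Lf(s)\big\}\le\max_{0\le f\le1}\|\mathcal T^Lf\|_{\rm sp}\le\epsilon.$$

So $y_z^\pi$ has a bridge from every state when the sets are valid. The recursion for $\nu_k^\pi$ is the Markov property. ∎

**Proof of Lemma 1(ii).** Fix $z$ and let $x_k:=\nu_k^\pi(z)$ for $k\ge0$. For $0\le j\le J$, consider the Hankel matrix $Z_j^z:=(x_{i+i'})_{0\le i,i'<2^j}$. It has rank at most $S$, because

$$x_{i+i'}=\sum_s\nu_i^\pi(s)\,P_\pi^{i'L}(z|s).$$

Let $W_j(k)$ be $2^{-j}$ times the number of entries of this matrix with $i+i'=k$. As a function of $k+1$, it rises linearly from $0$ at $0$ to $1$ at $2^j$, and falls linearly to $0$ at $2^{j+1}$. Hence

$$\tfrac12\sum_{j<J}W_j(k)+W_J(k)=1\qquad(0\le k<2^J).\tag{4}$$

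Indeed, the left side equals $1$ when $k+1$ is a power of two, and it is linear in between.

Take a singular value decomposition $Z^z_j=\sum_{i\le S}\sigma_iv_iv_i'^{\top}$. Summing along antidiagonals gives $W_jx=2^{-j}\sum_i\sigma_i\,v_i*v_i'$, where $*$ is convolution. Each convolution is supported in $[0,N)$. By Parseval's identity and Cauchy–Schwarz, its complex Fourier coefficients on $\mathbb Z_N$ have total modulus at most $\|v_i\|_2\|v_i'\|_2=1$. Passing to sines and cosines costs a factor $\sqrt2$. Therefore

$$\|W_jx\|_W\le\sqrt2\,2^{-j}\sum_i\sigma_i\le\sqrt{2S}\,2^{-j}\|Z_j^z\|_F.$$

We have $\|Z_j^z\|_F\le2^j\sup_kx_k$. We also have $\sum_z\|Z_j^z\|_F^2\le4^j$, since each $\nu^\pi_k$ is a probability vector, and so $\sum_z\|Z_j^z\|_F\le2^j\sqrt S$. The coefficients in (4) sum to $J/2+1$, and both claims follow. ∎

**Proof of Lemma 1(iii).** *One transition.* Let $q$ and $q'$ be laws on a finite set, and let $0<F\le M$. Put $G:=\exp(\mathbb E_{q'}\log F)$ and $\delta:=\sqrt{q'}-\sqrt q$. We claim that

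$$G\le\mathbb E_qF+4M\|\delta\|_2^2.\tag{5}$$

Set $v:=\sqrt{F/G}-1$. Then $0=\mathbb E_{q'}\log(F/G)\le2\mathbb E_{q'}v$. Using $F/G=1+2v+v^2$ and $q'-q=2\sqrt q\,\delta+\delta^2$, we obtain

$$1-\frac{\mathbb E_qF}{G}\le2(\mathbb E_{q'}v-\mathbb E_qv)-\mathbb E_qv^2=\sum\big(4v\sqrt q\,\delta-qv^2+2v\delta^2\big)\le\sum(4+2v)\,\delta^2.$$

Since $G(4+2v)=2G+2\sqrt{FG}\le4M$, this proves (5).

*A stretch.* For each partial history, let $G$ be the exponential of the expectation of $\log F$ when the process continues from that history under the nominal dynamics. Then $G\le M$. Initially $G$ is the left side of (1), and finally $G=F$.

Follow $G$ under the real dynamics. Actions and coins have the same law under both dynamics, so by Jensen's inequality they do not decrease $G$ in expectation. Any two elements of $\mathcal P(s,a)$ have $\|\delta\|_2^2\le4S\iota/\max\{1,n(s,a)\}$. By (5), a transition from $(s,a)$ therefore decreases $G$ in expectation by at most $16MS\iota/\max\{1,n(s,a)\}$. Stop after the first doubling, and bound the stopped value by $F\mathbf 1_{\mathcal D^c}+M\mathbf 1_{\mathcal D}$. This gives (1).

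For (2), we may assume that $\theta:=\sqrt{\mathbb E[\mathcal E]}\le1$. Apply (1) to $F=e^{\theta f}$, and use $1+x\le e^x\le1+x+x^2$ on $[0,1]$. This gives $\tilde{\mathbb E}f-\mathbb Ef\le(1+e)\theta$. The same argument applies to $1-f$.

*The total.* At most $SA(1+\log_2T)$ blocks contain a doubling. If the $i$-th visit to $(s,a)$ is counted in $\mathcal E$, then $i\le2\max\{1,n(s,a)\}$. The total is thus at most $SA(1+\log_2T)+32S^2A\iota(1+\log T)\le\Gamma$. ∎

## C Proofs for Section 4

### C.1 The Regularized Leader

The following lemma is standard.

**Lemma C.1.** Let $\mathcal W_0\supseteq\dots\supseteq\mathcal W_{m-1}$ be closed convex sets of probability vectors in $\mathbb R^d$, all containing $w^*$. Let $\|g_k\|_\infty\le\bar g$, and let $w^k$ minimize $\mathcal L_k(w):=\alpha\sum_{j<k}\langle g_j,w\rangle+\mathrm{KL}(w\|\mathrm{unif})$ over $\mathcal W_k$. Then

$$\sum_{k<m}\langle g_k,w^k-w^*\rangle\le\frac{\log d}{\alpha}+\frac{\alpha m\bar g^2}{2}.$$

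If $\mathcal W_{k+1}=\mathcal W_k$, then also $\|w^{k+1}-w^k\|_1\le\alpha\bar g$.

*Proof.* By Pinsker's inequality, $\mathcal L_k(w)\ge\mathcal L_k(w^k)+\frac12\|w-w^k\|_1^2$ on $\mathcal W_k$. On that set, therefore,

$$\mathcal L_{k+1}(w)\ge\mathcal L_k(w^k)+\alpha\langle g_k,w^k\rangle-\alpha^2\bar g^2/2.$$

Use this with $w=w^{k+1}$ for $k<m-1$ and with $w=w^*$ for $k=m-1$, and sum. For the second claim, add the strong convexity inequalities for $\mathcal L_k$ and $\mathcal L_{k+1}$. They give $\|w^{k+1}-w^k\|_1^2\le\alpha\langle g_k,w^k-w^{k+1}\rangle$. ∎

In (3) we have $\alpha=\eta/R^2$ and $\bar g=R$. Each $y_z^\pi/L$ is a probability vector, so Lemma 1(ii) writes $X^\pi$ as a combination of atoms of total weight at most $R$. Unused weight can be split between two opposite atoms. Thus $X^\pi=X(w^*)$, where $w^*\in\mathcal W_k$ for every $k<K'$ by Lemma 1(i). Lemma C.1 gives

$$\sum_{k<K'}\big(\ell_k(X^k)-\ell_k(X^\pi)\big)\le\frac{R^2\log d}{\eta}+\frac{\eta K}2.\tag{6}$$

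The laws $\nu'_{k+1}$ and $\nu_{k+1}$ are the $z$-marginals of $X^k_{k+1}$ and $X^{k+1}_{k+1}$. If there is no refresh between the two plans, then

$$\|\nu_{k+1}-\nu'_{k+1}\|_1\le R\,\|w^{k+1}-w^k\|_1\le\eta.\tag{7}$$

### C.2 Proof of Lemma 2

*The potential.* Fix valid confidence sets, and consider the plans that (3) would produce if these sets were never refreshed. The rewards are fixed in advance, so these plans are determined by the sets. They satisfy (7).

Put $u_k:=\eta(1+\ell_k(X^k)+\eta)$, which lies in $[\eta,3\eta]$. Define $\Phi_K:=1$ and, for $z$ in the support of $\nu_k$,

$$\Phi_k(z):=u_k+e^{\psi_k(z)},$$

$$\psi_k(z):=-\eta\big(1+\ell_k(y_{k,z})\big)+\sum_{s,z'}\mathrm{end}(y_{k,z})(s)\,\Lambda_{k+1}(z'|s)\big[\log\Phi_{k+1}(z')-\eta\mathbf 1\{z'\ne s\}\big].$$

We claim that

$$\eta\le\Phi_k\le6,\qquad\mathbb E_{\nu_k}\log\Phi_k\ge0.\tag{8}$$

Both claims follow by backward induction. The first uses $3\eta+6e^{-\eta}\le6$. For the second, if $z\sim\nu_k$, then $s\sim\nu'_{k+1}$ and $z'\sim\nu_{k+1}$. By (7), $z'\ne s$ has probability at most $\eta$, so $\mathbb E_{\nu_k}\psi_k\ge-u_k$. The map $x\mapsto\log(u_k+e^x)$ is convex and increasing, whence

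$$\mathbb E_{\nu_k}\log\Phi_k\ge\log(u_k+e^{-u_k})\ge0.$$

In particular, $\mathbb E_{\nu_k}\Phi_k\ge1$.

*One episode.* For $k<K'$, let $\Psi_k:=\Phi_k(z_k)$, where $\Phi$ is built from the confidence sets of episode $k$. Set $\Psi_{K'}:=1$. Condition on the history up to the choice of $z_k$, and let $\mathcal D_k$ and $\mathcal E_k$ refer to episode $k$. Define

$$F:=\exp\big(-\eta(1+\lambda_k+\mathbf 1\{z'\ne s_{(k+1)L}\})\big)\,\Phi_{k+1}(z')\in(0,6].$$

Here $\Phi_{k+1}$ and the law of $z'$ use the unrefreshed sets. Outside $\mathcal D_k$, this $z'$ is the one drawn by the algorithm, and $F=e^{-\eta c_k}\Phi_{k+1}(z')$.

If $z_k=s_{kL}$, the nominal dynamics of the episode give $\tilde{\mathbb E}\log F=\psi_k(z_k)$. If a bridge is executed, its terminal law is within $\epsilon$ of $\mathrm{end}(y_{k,z_k})$. The bracket in $\psi_k$ has span at most $\log(6/\eta)+1\le6/\eta$, so the same identity holds up to $6\epsilon/\eta$. In both cases, (1) yields

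$$\Psi_k-u_k\le\mathbb E[F\mathbf 1_{\mathcal D_k^c}]+6\,\mathbb E[\mathcal E_k]+36\epsilon/\eta.\tag{9}$$

Outside $\mathcal D_k$, a restart gives expected potential at least $1$, by (8). Since $c_k\le3$, the expectation of $\Psi_{k+1}$ over the restart step is then at least

$$F+1-e^{-\eta c_k}\ge F+\eta c_k-5\eta^2.$$

On $\mathcal D_k$, we use $\Psi_{k+1}\ge0\ge\eta c_k-2$. Combining these bounds with (9) and $\mathbf 1_{\mathcal D_k}\le\mathcal E_k$ gives

$$\mathbb E[\Psi_{k+1}]-\Psi_k\ge\eta\,\mathbb E\big[c_k-1-\ell_k(X^k)\big]-6\eta^2-8\,\mathbb E[\mathcal E_k]-36\epsilon/\eta.$$

*Summation.* Sum over $k<K'$. Since $0\le\Psi_k\le6$, $\sum_k\mathcal E_k\le\Gamma$ and $K\epsilon/\eta\le1$,

$$\mathbb E\sum_{k<K'}\big(c_k-1-\ell_k(X^k)\big)\le6\eta K+\frac{8\Gamma+42}{\eta}.$$

Finally, $\mathrm{loss}_k\le\lambda_k+\mathbf 1\{z_k\ne s_{kL}\}$. For $k\ge1$, the target can differ from the state only after a doubling, a restart, or a coupling move that is already counted in $c_{k-1}$. At most $\Gamma$ episodes contain a doubling, and the expected number of restarts is at most $3\eta K$. Hence

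$$\mathbb E\sum_{k<K'}\mathrm{loss}_k\le\mathbb E\sum_{k<K'}(c_k-1)+1+\Gamma+3\eta K,$$

and the lemma follows. ∎

### C.3 Proof of Theorem 1

The comparator's expected loss in episode $k$ is $L\,\ell_k(X^\pi)$. The steps after the last episode contribute at most $L$ to the regret. By Lemma 1(i), episodes with invalid sets contribute at most $1$. Lemma 2 and (6) therefore give

$$\mathrm{Reg}_T\le L\Big(10\eta K+\frac{R^2\log d+9\Gamma+43}{\eta}\Big)+L+1.$$

If $\eta<1$, this is $O\big(\sqrt{LT(R^2\log d+\Gamma)}\big)$. If $\eta=1$, the same estimate follows from $\mathrm{Reg}_T\le T$. Now substitute $L=O(\tau\iota)$, $R^2\log d=O(S^2\iota^3)$ and $\Gamma=34S^2A\iota^2$. When $p$ is known, (1) holds with $\mathcal E=0$ by Jensen's inequality, and the same proof applies.

*Running time.* Bridges are found by linear programming, and (3) is a convex program over a polytope with a description of polynomial size. Exact real arithmetic is unnecessary, as the following modifications show.

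- Round the confidence intervals outward to rational endpoints, at most doubling their radius.
- Round the waves to rationals within $1/(K+1)$, and add the signed indicators of single episodes to the list of waves. These indicators absorb the rounding error and at most double $\|\cdot\|_W$.
- The polytopes are now rational. The ellipsoid method (Grötschel et al., 1988) finds, deterministically and in polynomial time, a feasible point within $\eta/R$ of $w^k$ in $\ell_1$.

These changes affect (6), (7) and Lemma 2 only through constants. ∎

### C.4 Proof of Theorem 2

Let $K_0:=\lfloor T/L\rfloor-1$ and $U:=S^4A^{3/2}L$. If $K_0<U^2$, the claimed bound is trivial. Otherwise, set

$$B:=\lfloor(K_0/U^2)^{1/3}\rfloor,\qquad I:=\lfloor K_0/(B+1)\rfloor,\qquad\bar g:=4R'SABL,\qquad\alpha:=\frac1{\bar g}\sqrt{\frac SI}.$$

There are $I$ batches, and we take $K:=I(B+1)$ in Definition 1. The steps outside the batches cost $O(BL)$. Batches with invalid sets cost at most $1$ in expectation, so all sums below are over batches begun with valid sets.

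For batch $i$, let $X^i$ be its plan, $\ell^i$ the sum of $\ell_k$ over its scored episodes, and $\hat\ell^i$ its estimate. Write $\mathbb E_i$ for expectation given the earlier batches, and put $\delta_i:=\sqrt{\mathbb E_i[\mathcal E_i]}$. By Cauchy–Schwarz, $\mathbb E\sum_i\delta_i\le\sqrt{I\Gamma}$.

*The comparator is available.* After the first $L$ steps, any policy occupies $s$ with probability at most

$$\max_z\mathcal T^L\mathbf 1_s(z)\le\min_z\mathcal T^L\mathbf 1_s(z)+\epsilon\le\kappa(s).$$

So $X^\pi$ is capped. In particular, $\nu_k^\pi(z)\sum_{a,s'}y_z^\pi(h,s,a,s')\le\kappa(s)$ for all $k\ge0$. By the second bound in Lemma 1(ii), $X^\pi$ is a combination of rescaled atoms of total weight at most

$$\sum_z\|\nu^\pi_\cdot(z)\|_W\sum_{h,s,a,s'}\frac{y_z^\pi(h,s,a,s')}{L\,\kappa(s)}\le S^{5/2}(J+2)=R'.$$

*Regret on the estimates.* A non-negligible state has $\rho(z,s)\ge\kappa(s)/4$ for every $z$. So the coefficients of $w\mapsto\hat\ell^i(X(w))$ are at most $\bar g$ in modulus. The caps are nonincreasing powers of two in $[\epsilon,2]$, and thus change $O(S\iota)$ times. Applying Lemma C.1 between changes gives

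$$\sum_i\big(\hat\ell^i(X^i)-\hat\ell^i(X^\pi)\big)=\tilde O\big(\bar g\sqrt{SI}\big).\tag{10}$$

*Bias of the estimates.* Let $\rho'$ be the real probability that $s_{t^*}=s^*$, given the history at the start of the probe. If the batch has had no doubling so far, apply (2) to the probe. Otherwise $\mathcal E_i\ge1$, and the same bound is trivial. Jensen's inequality then gives $\mathbb E_i|\rho'-\rho(z^*,s^*)|\le4\delta_i$.

Let $X$ be a capped plan fixed before the batch. Then

$$\ell^i(X)=SAB\,\mathbb E_i\big[x_{t^*}(s^*,a^*)\big(1-r_{t^*}(s^*,a^*)\big)\big].$$

At non-negligible states $x_{t^*}/\rho\le4$, and at negligible states $x_{t^*}\le4\epsilon$. Hence

$$\big|\mathbb E_i\hat\ell^i(X)-\ell^i(X)\big|\le SAB\,(16\delta_i+4\epsilon).\tag{11}$$

*Execution.* Under the nominal dynamics, the state law after a bridge is within $\epsilon$ of the plan's law, and it remains so until the run ends. At most four episodes are spent on bridges and the probe. The nominal expected sum of the episode losses is therefore at most $\ell^i(X^i)+4+B\epsilon$. By (2), the real expectation exceeds it by at most $4(B+1)\delta_i$.

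Combine this with (10), and with (11) for both $X^i$ and $X^\pi$. We obtain

$$\frac{\mathrm{Reg}_T}L=\tilde O\Big(I+SAB\sqrt{I\Gamma}+\bar g\sqrt{SI}\Big)=\tilde O\big(I+UB\sqrt I\big)=\tilde O\big((UK_0)^{2/3}\big).$$

Since $(UK_0)^{2/3}\le S^{8/3}AT^{2/3}$, the regret bound follows. The values $\rho(z,s)$ are found by linear programming, and the running time is otherwise bounded as in Appendix C.3. ∎

### C.5 Proof of Theorem 3

(i) We use Theorem 5 of Jaksch et al. (2010). Let $S,A'\ge10$, $D\ge20\log_{A'}S$ and $T\ge DSA'$. For every algorithm, there is an MDP with $S$ states, $A'$ actions and diameter at most $D$ on which its expected reward is at most $Tg^*-0.015\sqrt{DSA'T}$. Here $g^*$ is the optimal gain. The MDPs in that construction share one deterministic reward function, so full information gives no advantage.

Take $A':=A-1$ and $D:=\lfloor\tau/2\rfloor$, and add to every state an action that stays put and earns nothing. By Table 1, Assumption 1 holds. A learner for the enlarged MDP yields one for the original MDP that earns at least as much: simulate the new action internally, and play arbitrarily in the steps left over. Finally, an optimal stationary policy earns $Tg^*$ from a stationary initial law, and hence at least $Tg^*$ from some state.

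(ii) The states are $0$ and $1$, and $s_0=0$. One action always swaps the state. The other swaps it with probability $1-1/T$ and keeps it otherwise. The diameter is $1$. Call $s_t+t\bmod2$ the *phase*. For a hidden bit $b$, pay $1$ when $t\ge0.9T$ and the phase is $b$, and pay $0$ otherwise.

Always playing the first action keeps the phase at $0$. Always playing the second gives phase $1$ at each rewarded step with probability at least $(1-e^{-1.8})/2>0.4$.

Let $x$ be the probability that the learner has phase $1$ at time $0.9T$. It does not depend on $b$, and the phase changes afterwards with probability at most $0.1$. The regret is therefore at least $0.1T(x-0.1)$ if $b=0$, and at least $0.1T(0.3-x)$ if $b=1$. One of these is at least $T/100$. ∎
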